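\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{mydef}{Definition}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Secrecy Capacities of Linear Partial Repair in
Wireless Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ caching nodes that hold $M$ packets under a linear
$(n,k)$-MDS code. After a given set of stored packets is erased, the nodes
repair the code by broadcasting linear combinations of what they still hold,
and an eavesdropper hears every broadcast. Let $\Gamma_{\min}$ be the least
number of broadcasts that suffices. Gerami, Xiao, Salimi and Skoglund showed,
by a reduction to secure network coding, that the strong secrecy caching
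capacity is $M-\Gamma_{\min}$, and that the weak one is $M$ when
$\Gamma_{\min}<M$. We prove each result in a few lines, for any such code and
with no further condition on its field. Strong security needs no precoder, only
random packets in suitable input positions. Weak security needs one vector in
the kernel of the broadcast matrix. Separately, for one round of functional
repair of a Reed--Solomon code over a sufficiently large field, we find
$\Gamma_{\min}$ in closed form and give a secure placement that requires only
an upper bound on $\Gamma_{\min}$ to be known in advance. No network coding
theorem is used.
\end{abstract}

\section{Introduction}
A wireless caching network keeps a file on devices near its users. With an
$(n,k)$ maximum distance separable (MDS) code, any $k$ of the $n$ devices can
deliver the file. When some devices lose part of their content, the network can
restore its redundancy by an exchange of broadcasts, called \emph{partial
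repair}~\cite{partial}. These broadcasts may also reach an eavesdropper.

Gerami, Xiao, Salimi and Skoglund~\cite{source} determined how large a file can
be protected in this situation. Suppose that $k$ nodes together hold $M$
packets and that repair takes $\Gamma_{\min}$ broadcasts. Their main result
\cite[Theorem~2]{source} is that exactly $M-\Gamma_{\min}$ packets can be kept
entirely secret (strong security). Its companion \cite[Theorem~3]{source} is
that all $M$ packets can be kept individually secret (weak security), provided
that fewer than $M$ packets are broadcast. Their proofs model repair as a
multicast network and then obtain a precoding matrix from the existence
theorems of~\cite{cai,bhattad}, under lower bounds on the field size.

The introductory example of~\cite{source} suggests a shorter route. Four
packets $a_1,a_2,b_1,b_2$ over $\mathbb{F}_3$ are stored with a $(4,2)$-MDS
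code. Two nodes lose one packet each, and the broadcast is
\begin{equation}\label{eq:example}
\begin{pmatrix}Y_1\\Y_2\end{pmatrix}
=\begin{pmatrix}1&0\\2&1\end{pmatrix}\begin{pmatrix}a_1\\a_2\end{pmatrix}
+\begin{pmatrix}1&0\\2&1\end{pmatrix}\begin{pmatrix}b_1\\b_2\end{pmatrix}.
\end{equation}
The example is secured there by taking $b_1,b_2$ at random. This works because
the matrix in front of them is invertible, so that the last term is a one-time
pad. Our observation is that the same thing can always be done. A shortest
broadcast has linearly independent rows, so some $\Gamma_{\min}$ of its columns
form an invertible matrix.

\subsection{Our Contributions}
We prove both capacity theorems in the setting of~\cite{source}, namely a
linear MDS code, a given repairable erasure pattern, and linear repair. The
proof covers functional and exact repair alike. For strong security, the
converse is one line of inequalities and achievability is a one-time pad. For
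weak security, achievability is a translation symmetry. The multicast network,
the two existence theorems and the conditions
$q\ge\binom{M}{\Gamma}$ and $q^M\ge\binom{M}{\Gamma}q^\Gamma+q^{M-1}$ that
\cite{source} places on the field size $q$ for $\Gamma$ broadcasts are all
dispensed with.

This proof never needs the value of $\Gamma_{\min}$. For that value,
\cite{source} quotes a cut-set theorem from~\cite{partial}, which also rests on
multicast coding. To leave nothing to citation, we add a direct evaluation for
functional repair of a Reed--Solomon code over a sufficiently large field. For
this code, and for one round of repair, the file can moreover be placed before
the erasure pattern is known.

\subsection{Related Works}
The capacity formulas are due to~\cite{source}, and the tools that we use are
classical. Our pad is a systematic form of the coset coding of Ozarow and
Wyner~\cite{ozarow}. El Rouayheb, Soljanin and Sprintson~\cite{rouayheb} applied
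coset coding to networks, and our converse is a shortened form of the rank
bound in their Section~III. Their method is the shortest earlier route that we
know to a result of this kind. It derives a rank criterion from entropy
identities and then matches a parity-check matrix and a network code so that
the criterion holds. Silva and Kschischang~\cite{silva} meet the criterion with
rank-metric codes over an extension field. Such constructions guard against
many possible observations. In partial repair there is only one, which lets us
omit both the criterion and the construction. Weak security was introduced by
Bhattad and Narayanan~\cite{bhattad}.

The principle that secrecy equals total information minus necessary public
communication is familiar from key agreement~\cite{csiszar}. Its closest
instance is the theorem of Courtade and Wesel on cooperative data exchange
\cite[Theorem~6]{courtade}, where the key labels the data among all values
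consistent with the broadcast. There every node learns all the data, and the
optimal broadcast is obtained from multicast coding.

Later work on partial repair treats an eavesdropper on a subset of the
links~\cite{later} and the storage--bandwidth trade-off when the faulty nodes
lose equal amounts~\cite{mital}. Section~\ref{sec:codes} combines three known
ideas: polynomial secret sharing~\cite{shamir,franklin}, the greedy choice of
coding vectors of Jaggi et al.~\cite{jaggi}, and functional repair with uncoded
transmissions, which Hu, Lee and Shum~\cite{hu} developed for single node
failures with $n=k+2$.

\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:capacity} contains
the whole proof of the two capacity theorems. Section~\ref{sec:codes}, on which
that proof does not depend, treats the Reed--Solomon code.
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}
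Each of $n$ nodes stores $t$ packets, and $M=kt$. A packet is an element of
$\F$, and entropies are to base $q$. (Longer packets are treated symbol by
symbol, with entropy measured in packets.) Every stored packet is a linear form
in the encoder input $X\in\F^M$. Throughout, $\D$ denotes a set of $k$ nodes.
The code is $(n,k)$-MDS if the $M$ forms held by each $\D$ are linearly
independent.

Fix an erasure pattern, in which node $i$ keeps a subset $P_i$ of its packets.
In a \emph{repair scheme}, node $i$ broadcasts $r_i$ linear combinations of
$P_i$, which all nodes receive. It then replaces each of its lost packets by a
linear combination of $P_i$ and the broadcasts. In \emph{functional} repair the
result must again be an $(n,k)$-MDS code, and in \emph{exact} repair it must be
the original code. We fix either of these two notions. The
$\Gamma=\sum_i r_i$ broadcast packets form a vector
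\begin{equation}
Y=BX,\qquad B\in\F^{\Gamma\times M},
\end{equation}
and the eavesdropper knows $B$ and $Y$. We assume that the pattern is
\emph{repairable}, meaning that some repair scheme exists, and we write
$\Gamma_{\min}$ for the least $\Gamma$ over all repair schemes.

The file $S=(s_1,\dots,s_m)$ is a random tuple of packets. A \emph{placement}
produces $X$ from $S$, possibly in a random and nonlinear way. Any $k$ nodes
must be able to recover $S$. Their content, before the erasures or after the
repair, is an invertible function of $X$, so this requirement reads
\begin{equation}\label{eq:recon}
H(S\mid X)=0.
\end{equation}

\begin{mydef}[Strong Security]
The file is strongly secure if $H(S\mid Y)=H(S)$.
\end{mydef}

\begin{mydef}[Weak Security]
The file is weakly secure if $H(s_i\mid Y)=H(s_i)$ for every $i$.
\end{mydef}

The secrecy caching capacities $C_{ss}$ and $C_{ws}$ are the maxima of $H(S)$
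over all files, placements and repair schemes that satisfy~\eqref{eq:recon} and
are strongly or weakly secure, respectively. As in~\cite{source}, they refer to
the given erasure pattern. It is also assumed in~\cite{source} that $X$ is
uniform. Our upper bounds do not need this assumption, and our optimal
placements satisfy it.

\section{Secure Caching Capacity}\label{sec:capacity}
In the four lemmas of this section, the repair scheme is arbitrary and
$\rho=\rank B$.

\subsection{Strong Secrecy Capacity}
\subsubsection{Upper Bound}
The file must fit in the uncertainty that the broadcast leaves about $X$.

\begin{lem}\label{lem:su}
We have $\rho\ge\Gamma_{\min}$, and every strongly secure file has
$H(S)\le M-\rho$.
\end{lem}
\begin{IEEEproof}
Send only $\rho$ broadcasts whose rows span the row space of $B$. Every node
can compute the others from these, so the repair still succeeds, and
$\rho\ge\Gamma_{\min}$. Next,
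\[
H(S)=H(S\mid Y)\le H(X\mid Y)\le M-\rho,
\]
because $S$ is a function of $X$, and $BX=y$ has at most $q^{M-\rho}$
solutions.
\end{IEEEproof}

\subsubsection{Achievable Bound}
The file enters the MDS encoder unchanged, next to $\rho$ random packets.

\begin{lem}\label{lem:sa}
Every file $S\in\F^{M-\rho}$, with any distribution, has a strongly secure
placement satisfying~\eqref{eq:recon}.
\end{lem}
\begin{IEEEproof}
Choose $\rho$ columns of $B$ that form a basis of its column space $W$. Fill
these coordinates of $X$ with a uniform $Z\in\F^\rho$ independent of $S$, and
fill the others with $S$. Then~\eqref{eq:recon} holds. Splitting the columns of
$B$ accordingly gives
\[
Y=B_1Z+B_2S.
\]
Here $B_1Z$ is uniform on $W$ and $B_2S\in W$. Hence, given any value of $S$,
the broadcast $Y$ is uniform on $W$.
\end{IEEEproof}

By Lemma~\ref{lem:su}, no scheme protects more than $M-\Gamma_{\min}$ packets,
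and a scheme with $\Gamma_{\min}$ broadcasts has $\rho=\Gamma_{\min}$. In
particular $\Gamma_{\min}\le M$. Applying Lemma~\ref{lem:sa} to that scheme and
a uniform file completes the proof of \cite[Theorem~2]{source}.

\begin{thm}\label{thm:strong}
For every linear $(n,k)$-MDS code over any finite field and every repairable
erasure pattern, under linear functional or exact repair,
\begin{equation}
C_{ss}=\begin{cases}M-\Gamma_{\min}&\text{if }\Gamma_{\min}<M,\\
0&\text{otherwise.}\end{cases}
\end{equation}
\end{thm}

\subsection{Weak Secrecy Capacity}
\subsubsection{Upper Bound}
Here it only matters whether $B$ has a nonzero kernel.

\begin{lem}\label{lem:wu}
Every weakly secure file has $H(S)\le M$, and it has $H(S)=0$ if $\rho=M$.
\end{lem}
\begin{IEEEproof}
By~\eqref{eq:recon}, $H(S)\le H(X)\le M$. If $\rho=M$, then $Y$ determines $X$
and hence $S$, so $H(s_i)=H(s_i\mid Y)=0$ for all $i$.
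\end{IEEEproof}

\subsubsection{Achievable Bound}
We arrange that adding the same constant to all file packets does not change
the broadcast. Let $\one$ be the all-one vector.

\begin{lem}\label{lem:wa}
If $\rho<M$, a uniform file $S\in\F^M$ has a weakly secure placement
satisfying~\eqref{eq:recon}.
\end{lem}
\begin{IEEEproof}
Take $v\ne0$ with $Bv=0$, scaled so that $v_j=1$ for some $j$, and put
\[
X=S+s_j(v-\one).
\]
Then $x_j=s_j$, so $S=X-x_j(v-\one)$ is recoverable. Replacing $S$ by
$S+c\one$ replaces $X$ by $X+cv$ and leaves $Y$ unchanged. This translation
maps the files with $Y=y$ and $s_i=a$ bijectively onto those with $Y=y$ and
$s_i=a+c$. Hence every $s_i$ is uniform given $Y$.
\end{IEEEproof}

Since the least possible $\rho$ is $\Gamma_{\min}$, Lemmas~\ref{lem:wu}
and~\ref{lem:wa} give the second capacity.

\begin{thm}\label{thm:weak}
Under the assumptions of Theorem~\ref{thm:strong},
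\begin{equation}
C_{ws}=\begin{cases}M&\text{if }\Gamma_{\min}<M,\\
0&\text{otherwise.}\end{cases}
\end{equation}
\end{thm}

If a scheme with $\Gamma$ linearly independent broadcasts is prescribed, the
lemmas give both formulas with $\Gamma$ in place of $\Gamma_{\min}$. This is
the form of \cite[Theorem~3]{source}.

\section{Secure Caching Codes for Functional Repair}\label{sec:codes}
We now evaluate $\Gamma_{\min}$ for a code that makes it as small as possible.
Assume $k<n$. Let $e_i=t-|P_i|$ be the loss at node $i$, number the nodes so
that $e_1\ge\dots\ge e_n$, and put $E=\sum_i e_i$ and
\begin{equation}\label{eq:gstar}
\lambda=\left\lceil\frac{E}{n-k}\right\rceil,\qquad
\Gamma^*=\sum_{i=1}^k\max\{e_i,\lambda\}.
\end{equation}
Repair is impossible unless at least $M$ packets survive. We assume that they
do, which is equivalent to $\lambda\le t$.

The nodes in $\D$ lack $\sum_{i\in\D}e_i$ dimensions, which only broadcasts
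from outside $\D$ can supply. So every repair scheme obeys the cut-set
condition of~\cite{partial},
\begin{equation}\label{eq:cut}
\sum_{i\notin\D}r_i\ge\sum_{i\in\D}e_i\qquad\text{for every }\D.
\end{equation}

\begin{pro}\label{pro:count}
The minimum of $\Gamma=\sum_i r_i$ over nonnegative integers
satisfying~\eqref{eq:cut} is $\Gamma^*$. It is attained with $r_i\le|P_i|$ for
all $i$.
\end{pro}
\begin{IEEEproof}
Put $w_i=r_i+e_i$. The inequality in~\eqref{eq:cut} is equivalent to each of
\[
\text{(a)}\ \sum_{i\notin\D}w_i\ge E,\qquad
\text{(b)}\ \sum_{i\in\D}w_i\le\Gamma.
\]
Let $\D$ consist of $k$ nodes with the largest $w_i$. By (a), some node outside
$\D$ has $w_i\ge\lambda$, and hence so does every node in $\D$. Also, the
$j$-th largest $w_i$ is at least $e_j$. Thus (b) gives $\Gamma\ge\Gamma^*$.

Conversely, take $w_i=\max\{e_i,\lambda\}$ for $i\le k$. For $i>k$ take
integers with $e_i\le w_i\le\max\{e_i,\lambda\}$ and $\sum_{i>k}w_i=E$. This is
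possible because the lower limits sum to at most $E$ and the upper limits to at
least $(n-k)\lambda\ge E$. These last $n-k$ values are the smallest of the
$w_i$, so (a) holds for every $\D$. Finally, $\Gamma=\sum_iw_i-E=\Gamma^*$, and
$e_i\le w_i\le t$ gives $0\le r_i\le|P_i|$.
\end{IEEEproof}

\subsection{Caching System Construction}
Suppose that
\begin{equation}\label{eq:field}
q\ge\max\left\{(n+k)t,\ \binom{n-1}{k-1}\right\}.
\end{equation}
Choose distinct points $\beta_1,\dots,\beta_M,\alpha_1,\dots,\alpha_{nt}$ in
$\F$. Let $f$ be the polynomial of degree less than $M$ with $f(\beta_j)=x_j$
for all $j$. Store the values $f(\alpha_1),\dots,f(\alpha_{nt})$, with $t$ at
each node. By interpolation, the values of $f$ at any $M$ distinct points form
a basis of the space $L$ of linear forms in $X$. In particular, this
Reed--Solomon code is $(n,k)$-MDS.

\subsection{Partial Repair with Uncoded Broadcasts}
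\begin{pro}\label{pro:repair}
Assume~\eqref{eq:field}, and let integers $0\le r_i\le|P_i|$
satisfy~\eqref{eq:cut}. If each node $i$ broadcasts any $r_i$ of its surviving
packets, then the code above can be functionally repaired.
\end{pro}
\begin{IEEEproof}
Let $U\subseteq L$ be the span of the broadcasts, and let $V_\D$ be the span of
the packets currently held by $\D$. By~\eqref{eq:cut}, the survivors in $\D$
and the broadcasts from outside $\D$ are values of $f$ at $M$ or more distinct
points. Hence $V_\D+U=L$, and this remains true as packets are added.

We fill the empty positions one at a time, keeping the packets of every $\D$
linearly independent, as they are at the start. Suppose that node $i$ has an
empty position. For each $\D$ containing $i$ we have $V_\D\ne L$, so
$U\cap V_\D$ is a proper subspace of $U$. There are $\binom{n-1}{k-1}\le q$
such sets $\D$, so these subspaces cover at most $1+q(|U|/q-1)<|U|$ elements.
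Node $i$ computes from the broadcasts an element of $U$ outside all of them and
stores it, which preserves independence. When all positions are full, the code
is $(n,k)$-MDS.
\end{IEEEproof}

\subsection{Secure Partial Repair for Unknown Erasures}
Since the eavesdropper sees only values of $f$, one placement serves many
erasure patterns.

\begin{thm}\label{thm:rs}
Assume $k<n$ and~\eqref{eq:field}, and consider one round of linear functional
repair of the code above, with at least $M$ surviving packets.
\begin{enumerate}
\item We have $\Gamma_{\min}=\Gamma^*$ and $C_{ss}=M-\Gamma^*$. No linear
$(n,k)$-MDS code with the same $t$ and the same losses has a repair scheme with
fewer broadcasts.
\item Fix an integer $0\le\gamma\le M$. Let $X=(Z,S)$, where
$S\in\F^{M-\gamma}$ and $Z\in\F^\gamma$ is uniform and independent of $S$. Then
every pattern with $\Gamma^*\le\gamma$ has a strongly secure repair with
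$\Gamma^*$ broadcasts.
\item Let $X=S$ be uniform on $\F^M$. Then every pattern with $\Gamma^*<M$ has
a weakly secure repair with $\Gamma^*$ broadcasts.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Part 1 follows from~\eqref{eq:cut}, Propositions~\ref{pro:count}
and~\ref{pro:repair}, and Theorem~\ref{thm:strong}. In the resulting scheme,
$Y$ consists of $\Gamma^*$ of the values $f(\alpha_l)$.

For Part 2, extend $Y$ to a list $Y'$ of exactly $\gamma$ such values. The pair
$(S,Y')$ gives $f$ at $M$ distinct points and so determines $Z$. For each value
of $S$, the map $Z\mapsto Y'$ is therefore a bijection of $\F^\gamma$. Hence
$Y'$ is uniform given $S$, and $Y$ is independent of $S$.

For Part 3, $s_j=f(\beta_j)$ and $Y$ are the values of a uniformly random $f$
at no more than $M$ distinct points, so they are independent.
\end{IEEEproof}

\emph{Remark.} As in~\cite{source}, $\Gamma_{\min}$ means the least number of
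broadcasts needed for repair. The closed form printed for it in
\cite[Corollary~1]{source} is not valid for all patterns. For $n=4$, $k=t=2$
and a single lost packet, that expression is $\min\{4,17/2\}=4$. Yet
$\Gamma^*=2$, and the two broadcasts in~\eqref{eq:example} even repair two
losses. The minimum under the cut-set condition is given in all cases
by~\eqref{eq:gstar}.

\section{Conclusion}\label{sec:conclusion}
For linear repair of a given erasure pattern, both secrecy caching capacities
can be read off the broadcast matrix. A basis of its columns shows where to put
the random packets for strong security, and one vector of its kernel gives weak
security. Over a sufficiently large field, a Reed--Solomon code with uncoded
broadcasts attains the cut-set minimum for functional repair, and its placement
needs only a bound on that minimum. All of these statements concern one round
of repair. We make no claim about an eavesdropper who collects the broadcasts
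of several rounds.

\end{document}
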